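# ONE GOOD POINT PER BALL: A SHORT PROOF OF THE ORTHOSAM GENERALIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the OrthoSAM paper bounds the population loss of a model by its worst empirical loss over an orthogonal neighborhood, a norm-dependent complexity term, and a Lipschitz term. Its proof uses a PAC-Bayes inequality, an infinite grid of Gaussian priors, a chi-square tail estimate, and a projection onto the neighborhood. We give a two-step proof that uses none of these and needs no covering net. First, Hoeffding's inequality shows that the parameters with a large generalization gap have too little total volume to fill one small ball. Second, every parameter therefore has a good point nearby, and Lipschitz continuity transfers the bound. This proves the theorem under its original hypotheses and with its original constants. The same argument halves the complexity term, replaces the worst-case empirical loss by the plain empirical loss, and works in any norm.

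## 1 INTRODUCTION

A learning algorithm chooses its parameters after seeing the data, so a concentration inequality for one fixed parameter does not bound its error. The usual remedy is a bound that holds for all parameters simultaneously. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) is motivated by such a bound, whose leading term is the largest empirical loss in a Euclidean ball. The OrthoSAM paper (Anonymous, 2027, Theorem 4.1) proves an analogue for Lipschitz losses in which only scaled semi-orthogonal perturbations are allowed. We call this result the *OrthoSAM bound*.

Although the OrthoSAM bound concerns deterministic parameters, its proof passes through randomized ones. Most of the work goes into adding Gaussian noise, finding a prior suited to the resulting distribution, and removing the noise again.

We instead measure the set of parameters at which a pointwise bound fails. If this set has less volume than a ball of radius $r$, then every ball of radius $r$ contains a point where the bound holds. A single inequality about one random number thus controls the whole parameter space. This paper contributes the following:

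- **A short proof of the full OrthoSAM bound.** Its only probabilistic tools are Hoeffding's inequality, Tonelli's theorem, and Markov's inequality.
- **A stronger statement with the same proof.** It has smaller constants, holds in every norm, and involves no maximum over a neighborhood.

## 2 RELATED WORK

**PAC-Bayes Bounds for SAM and Its Variants.** Foret et al. (2021) combine a Gaussian posterior, a union bound over prior variances, and a chi-square estimate. Their approach has been adapted to many variants (Kim et al., 2022; Liu et al., 2022; Takeishi, 2026). The only earlier proof of the OrthoSAM bound known to us (Anonymous, 2027, Appendix A.1) also follows it. Andriushchenko & Flammarion (2022) point out that the SAM bound rests on an average over random perturbations, which the maximum only loosens.

**Covering and Ball-Mass Bounds.** The textbook treatment of Lipschitz losses applies Hoeffding's inequality on a finite net of a bounded parameter set (see, e.g., Sutherland, 2025). The last step of that argument moves a bound from one point to another using the Lipschitz constant of the gap (see also Picard-Weibel et al., 2025, Appendix A.1). We use the same step. Li & Xu (2026, Theorem 1) prove by PAC-Bayes a much more general bound in terms of the prior mass of a ball around each hypothesis, stated with an unspecified absolute constant. Section 5 compares these routes with ours.

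**Volume Arguments.** The closest work in technique is *Occam's hammer* (Blanchard & Fleuret, 2006). Our estimate of the expected volume of the bad set is the computation in the proof of their Proposition 2, for one particular prior density. They use it to control the fraction of bad points in a set returned by an algorithm. The idea that a regular random function cannot be large at one point without being large on a set of definite measure goes back at least to Salem & Zygmund (1954); see also Kahane (1985). Neither idea is ours. Our contribution is to combine them with a radial threshold and an inward shift of the ball, so that they give the OrthoSAM bound directly.

## 3 THE ORTHOSAM BOUND

Let $S=\{(x_i,y_i)\}_{i=1}^N\sim\mathcal D^N$ with $N\ge1$. Parameters are matrices $\theta\in\mathbb R^{m\times n}$, which we identify with vectors in $\mathbb R^k$, $k=mn$. The empirical and population losses are

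$$\mathcal L_S(\theta)=\frac1N\sum_{i=1}^N\ell(x_i,y_i;\theta),\qquad \mathcal L_{\mathcal D}(\theta)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(x,y;\theta).$$

For $\rho>0$, the orthogonal neighborhood of $\theta$ is

$$\mathcal N_\rho(\theta)=\{\theta+X:\ \|X\|_F\le\rho,\ X^\top X=\alpha\mathbb I_n\text{ for some }\alpha\ge0\}.$$

It is compact, and it contains $\theta$ because $X=0$ is allowed.

**Assumptions.** Fix a norm $\|\cdot\|$ on $\mathbb R^k$. For the Frobenius norm, the following are exactly the hypotheses of the OrthoSAM bound.

(A1) **Bounded Loss.** The loss $\ell$ is measurable and takes values in $[0,L]$, where $L>0$.

(A2) **Lipschitz Continuity.** For a fixed $\gamma\ge0$, $\mathcal L_{\mathcal D}$ is $\gamma$-Lipschitz, and $\mathcal L_S$ is $\gamma$-Lipschitz almost surely.

**The OrthoSAM Bound** (Anonymous, 2027, Theorem 4.1). *Suppose (A1) and (A2) hold for the Frobenius norm, and fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathbb R^{m\times n}$ satisfies*

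$$\mathcal L_{\mathcal D}(\theta)\le\max_{\theta'\in\mathcal N_\rho(\theta)}\mathcal L_S(\theta')+C(\theta)+\gamma\rho,\tag{1}$$

*where*

$$C(\theta)=\frac{4L}{\sqrt N}\left[\sqrt{k\log\left(1+\frac{\|\theta\|_F^2}{\rho^2}\Big(1+\sqrt{\tfrac{\log N}{k}}\Big)^2\right)}+2\sqrt{\log\frac{N+k}{\delta}}+1\right].$$

**Sources of Difficulty.** Two features of (1) need care. The parameter space is unbounded, so one event must serve all values of $\|\theta\|_F$. In addition, the expression under the first square root vanishes quadratically at $\theta=0$. An estimate that leaves an additive multiple of $k$ there is too weak, and so is one that is linear in $\|\theta\|_F$ near zero.

## 4 METHODOLOGY

Put $r=\rho/4$. We call a parameter *bad* if its gap $\mathcal L_{\mathcal D}-\mathcal L_S$ exceeds a threshold that depends on its norm. The threshold is constant up to norm $r$. Beyond that it grows fast enough to make the probability of being bad integrable over $\mathbb R^k$. This treats all norms at once: with probability at least $1-\delta$, the entire bad set has less volume than one ball of radius $r$.

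Given $\theta$, we then take a good point from a ball of radius $r$ whose center has been *shifted from $\theta$ toward the origin*. No point of this ball has a larger threshold than $\theta$. The bound therefore transfers to $\theta$ with no increase in the complexity term, even when $\theta$ is close to zero.

### 4.1 THEORY DEVELOPMENT

These two steps give the following theorem. Its complete proof is in Appendix A.1.

**Theorem 4.1.** *Suppose (A1) and (A2) hold for a norm $\|\cdot\|$ on $\mathbb R^k$, and fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathbb R^k$ satisfies*

$$\mathcal L_{\mathcal D}(\theta)\le\mathcal L_S(\theta)+\frac{L}{\sqrt N}\sqrt{k\log\max\Big\{1,\frac{4\|\theta\|}{\rho}\Big\}+\frac12\log\frac2\delta}\;+\gamma\rho.\tag{2}$$

A term-by-term comparison, given in Appendix A.2, recovers the original statement.

**Corollary 4.2.** *The OrthoSAM bound (1) holds. It remains true with the maximum replaced by $\mathcal L_S(\theta)$ and $C(\theta)$ replaced by $C(\theta)/2$.*

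The only property of $\mathcal N_\rho(\theta)$ that matters for the inequality is that it contains $\theta$. Hence (1) does not by itself favor orthogonal perturbations over other kinds. This has no bearing on the empirical results reported for OrthoSAM.

## 5 COMPARISON OF PROOFS

Table 1 lists what each route to (1) requires. The middle column describes the natural adaptation of the textbook covering argument, which we have not seen written out for this statement.

Table 1: Ingredients of three routes to the OrthoSAM bound.

| Task | Original proof | Covering argument | This paper |
|---|---|---|---|
| Concentration | PAC-Bayes-kl, Pinsker, chi-square tail | Hoeffding | Hoeffding |
| Auxiliary objects | Gaussian posterior, grid of priors, projection | A net for each radius in a sequence | The bad set |
| Dependence on $k$ | Gaussian KL formula, rounding of the best prior variance | Covering-number lemma | Scaling of volume |
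| Uniformity in $\theta$ | Change of measure, union bound over priors | Union bounds over net points and radii | Tonelli and Markov |
| Separate regime | Large $\lVert\theta\rVert_F$ | Small $\lVert\theta\rVert_F$ (a one-point net) | None |

The covering-number lemma is itself proved by constructing a maximal packing and comparing volumes. Our proof applies the volume comparison directly to the bad set, so no net has to be constructed or counted. A route through the ball-mass bound of Li & Xu (2026) would still need its PAC-Bayes proof with explicit constants, a choice of prior, and a lower bound on the mass of each ball.

## 6 CONCLUSION

The OrthoSAM bound follows from the fact that the bad parameters cannot fill a ball. One elementary integral establishes this fact, and the triangle inequality turns it into a bound for every parameter. The result is stronger than the original and needs no additional hypothesis.

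## AI USE STATEMENT

The proof and the text of this paper were produced by an AI model. The proof has not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

All hypotheses are listed in Section 3. Appendix A states the classical results used and gives the complete proofs. No lemma or theorem of the OrthoSAM paper is assumed.

## A ALL PROOFS

Besides Tonelli's theorem and Markov's inequality, we use one classical result.

**Hoeffding's Inequality** (Hoeffding, 1963). *If $X_1,\dots,X_N$ are i.i.d. with values in $[0,L]$, then for every $s>0$,*

$$\mathbb P\Big(\mathbb EX_1-\frac1N\sum_{i=1}^NX_i>s\Big)\le e^{-2Ns^2/L^2}.$$

### A.1 PROOF OF THEOREM 4.1

*Proof.* Let $G=\mathcal L_{\mathcal D}-\mathcal L_S$. After discarding a null set of samples, $G$ is $2\gamma$-Lipschitz by (A2). Set

$$r=\frac\rho4,\qquad u(z)=\max\Big\{1,\frac{\|z\|}{r}\Big\}^k,\qquad \varepsilon(z)=L\sqrt{\frac{\log\big(2u(z)^2/\delta\big)}{2N}}.$$

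In this notation, (2) reads $G(\theta)\le\varepsilon(\theta)+\gamma\rho$. Call $z$ *bad* if $G(z)>\varepsilon(z)$, and *good* otherwise.

**Bounding the Volume of the Bad Set.** By (A1) and Hoeffding's inequality, each fixed $z$ is bad with probability at most $\delta/(2u(z)^2)$. Normalize Lebesgue measure so that balls of radius $r$ have volume $1$. Then $\{z:(\|z\|/r)^k\le v\}$ has volume $v$ for every $v\ge0$. Tonelli's theorem and the substitution $v=(\|z\|/r)^k$ therefore give

$$\mathbb E\,\mathrm{vol}\{z:z\text{ is bad}\}\le\frac\delta2\int_{\mathbb R^k}\frac{d\,\mathrm{vol}(z)}{u(z)^2}=\frac\delta2\int_0^\infty\frac{dv}{\max\{1,v\}^2}=\delta.$$

By Markov's inequality, with probability at least $1-\delta$ the bad set has volume less than $1$. On this event, *every ball of radius $r$ contains a good point*.

**Completing the Proof.** Fix a sample in this event and any $\theta$. Move $\theta$ a distance $r$ straight toward the origin, stopping if it arrives there, and call the result $c$. Then $\|c-\theta\|\le r$ and $\|c\|+r=\max\{r,\|\theta\|\}$. Choose a good $z$ with $\|z-c\|\le r$. The triangle inequality gives $\|z-\theta\|\le2r$ and $\|z\|\le\max\{r,\|\theta\|\}$. The latter implies $u(z)\le u(\theta)$, so

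$$G(\theta)\le G(z)+2\gamma\cdot2r\le\varepsilon(z)+\gamma\rho\le\varepsilon(\theta)+\gamma\rho.\qquad\square$$

*Remark on measurability.* Tonelli's theorem needs $G$ to be jointly measurable in $(S,z)$. This holds even if (A1) is read only as measurability of $\ell$ for each fixed parameter. Indeed, on the retained samples $G$ is continuous, so $G(z)=\lim_{j\to\infty}G(\lfloor jz\rfloor/j)$, with the floor taken coordinatewise, and each term is jointly measurable.

### A.2 PROOF OF COROLLARY 4.2

*Proof.* Apply Theorem 4.1 with the Frobenius norm and write $t=\|\theta\|_F/\rho$. Since $(2t-1)^2\ge0$, we have $\max\{1,4t\}\le1+4t^2\le(1+t^2)^4$. Using also $N+k\ge2$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, the middle term on the right of (2) is at most

$$\frac{L}{\sqrt N}\left[2\sqrt{k\log(1+t^2)}+\sqrt{\log\frac{N+k}{\delta}}\right]\le\frac{C(\theta)}2.$$

Finally, $\theta\in\mathcal N_\rho(\theta)$ gives $\mathcal L_S(\theta)\le\max_{\theta'\in\mathcal N_\rho(\theta)}\mathcal L_S(\theta')$, and (1) follows. $\square$

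## B LIMITATIONS

The argument uses the Lipschitz hypothesis of the OrthoSAM bound. It does not reprove the bound of Foret et al. (2021), which assumes instead that Gaussian noise does not decrease the expected population loss. Like (1), inequality (2) depends on the number of parameters, and it is vacuous when $k\ge N$ and $\|\theta\|\ge\rho$. The closed-form perturbation and the convergence rate in the OrthoSAM paper (its Theorems 4.2 and 4.3) are logically independent of the generalization bound and are not treated here.
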